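# The Newton-Oracle Complexity of Deterministic Warmstarts for Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many Newton systems are needed to warmstart a semidefinite problem from the final iterate of a related problem. Our lower bounds apply to every deterministic method that accesses the constraints only through symmetric positive definite Newton systems, with arbitrary scalings and several right-hand sides at a time. Suppose that, up to a small error, only two eigenvalues of the central point move, each by a factor $H$. We show that recentering can require more than $\sqrt H/11$ successive solves once the matrix order exceeds a polynomial in $H$ and the number of right-hand sides. This is exponential in the Riemannian distance between the two centers. A path-following method matches the bound up to a constant factor. In high dimension, the worst-case cost of recentering is therefore $\Theta(\sqrt h)$, where $h\ge1$ bounds the symmetrized log-determinant divergence between the centers. The same lower bound holds for finding the optimal solution of a problem with one semidefinite and one quadratic cone. There, both solutions are unique and strictly complementary, the primal one changes by rank one, and the dual slack changes by nearly rank two.

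**Keywords** Warmstart · Interior point method · Semidefinite programming · Oracle complexity

## 1 Introduction

Suppose that a problem $\mathcal P$ has been solved and that we must next solve a related problem $\hat{\mathcal P}$. A warmstart tries to make the cost of the second solve depend on how much the solution has changed. We ask how small this cost can be for an interior point method (IPM) when only the final iterate for $\mathcal P$ is available.

Skajaa, Andersen and Ye [15] proposed two strategies of this kind for linear and conic quadratic problems. They reported substantial savings, and expected the strategies to extend to semidefinite programming. Chen, Goulart and Jones [3] have since constructed well-centered warm points for general cones. Other analyses use stored iterates [5,17], additional slack variables [4], or restrictions on the change in the right-hand side [6]. These works give conditions under which a particular strategy performs well. They do not say how well the best strategy could perform.

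Geometry suggests an answer. Nesterov and Todd [13] showed that the Riemannian distance induced by the barrier bounds the number of short steps from below. They also showed that the primal-dual central path attains this distance up to a constant factor. Nesterov and Nemirovski [11] obtained a weaker comparison for primal paths. One might therefore hope for a warmstart whose cost is polynomial in the distance between the old and new central points. Such a method would be very fast when only a few eigenvalues move, because the distance is logarithmic in the size of their movement.

The negative results we know of do not exclude this. Megiddo [8] showed that a primal optimal solution alone does not help in the strongly polynomial sense. The iteration lower bounds in [1,16] concern specific families of path-following methods.

We show that the hope fails for semidefinite problems, for all deterministic methods in the model of Section 2. We consider primal-dual pairs of the form

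$$
\min\{\langle S_0,X\rangle: X\in X_0+L,\ X\succeq0\},\qquad
\min\{\langle X_0,S\rangle: S\in S_0+L^\perp,\ S\succeq0\}. \tag{1}
$$

Here $L$ is a subspace of the space $\mathbb S^n$ of symmetric matrices. We use the trace inner product and write $\|\cdot\|$ for the Frobenius norm. In standard notation, $L=\ker\mathcal A$, $b=\mathcal AX_0$ and $C=S_0$.

If both problems are strictly feasible, there is a unique feasible pair with $S=X^{-1}$. We call $X$ the *center*. Fixing the barrier parameter at one loses nothing, since $S_0$ can be rescaled. For $G,G'\succ0$, let $\lambda_i$ be the eigenvalues of $G^{-1}G'$, and put

$$
d(G,G')=\Big(\sum_i\log^2\lambda_i\Big)^{1/2},\qquad
h(G,G')=\sum_i(\lambda_i+\lambda_i^{-1}-2).
$$

These are the Riemannian distance and the symmetrized log-determinant divergence.

A *call* is the solution of one Newton system with at most $q$ right-hand sides. We prove the following for $H\ge121$ and $n$ at least a polynomial in $H$ and $q$.

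1. Recentering can require more than $\sqrt H/11$ calls when $d=O(\log H)$, $h\le4H$, and only two eigenvalues move appreciably (Theorem 1).
2. Bypassing the center does not help for problems with an additional quadratic cone. Approximating the new optimal solution from the old one can require the same number of calls (Theorem 2).

Conversely, $1+7\sqrt h$ calls suffice for recentering in every dimension (Theorem 3).

The lower bounds use a resisting oracle in the tradition of Nemirovsky and Yudin [9,10]. The additional difficulty here is that the method chooses a new metric at every call. We show that in any metric, a small movement of the solution into unused coordinates keeps it hidden. In the semidefinite cone, all these movements can be accumulated in two eigenvectors.

Section 2 describes the model, and Section 3 proves the lower bounds. Section 4 gives the matching algorithm, and Section 5 discusses the scope of the results.

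## 2 Newton System Model

The method knows $n$, $\dim L$, the offsets $X_0,S_0$ of both problems, and the old center or optimal solution. It learns about $L$ only through calls.

In a call, the method chooses a self-adjoint positive definite operator $\mathcal D$ on $\mathbb S^n$ and at most $q$ matrices $R$. For each $R$ it receives the unique solution of

$$
X+\mathcal DS=R,\qquad X\in L,\quad S\in L^\perp. \tag{2}
$$

Its choices and its output are arbitrary deterministic functions of the earlier answers. All other computation is free, and no neighborhood or step-size rule is imposed.

The Nesterov–Todd direction [12] has $\mathcal DS=GSG$. The HKM direction and the primal and dual barrier directions are also of the form (2). Infeasibility only changes $R$, and residuals are evaluated by taking $\mathcal D$ to be the identity. A Newton direction for the homogeneous self-dual model is affine in the step of the homogenizing variable, so it takes one call with two right-hand sides. The semidefinite version of a predictor-corrector iteration in [15] thus takes a constant number of calls.

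Auxiliary variables are covered too. If $K$ is a known surjective map and $M\succ0$, minimizing $\frac12\langle z,Mz\rangle+\langle g,z\rangle$ subject to $Kz\in X_0+L$ is one call with $\mathcal D=KM^{-1}K^*$.

We count successive solves even if they reuse a factorization. Counting only factorizations would hide the inner work. For linear programs, logarithmically many matrix inversions are known to suffice [7].

We need a proximity estimate, closely related to those of Permenter [14]. Given $G\succ0$, one call finds the pair

$$
X\in X_0+L,\qquad S\in S_0+L^\perp,\qquad X+GSG=2G. \tag{3}
$$

Define

$$
\Delta=G^{-1/2}XG^{-1/2}-I,\qquad \delta(G)=\|\Delta\|,\qquad G^+=G^{1/2}e^{\Delta}G^{1/2}.
$$

**Lemma 1** *Assume that (1) has center $\hat X$. Write $\delta=\delta(G)$, $d=d(G,\hat X)$ and $h=h(G,\hat X)$.*

*(i) We have $\delta^2=r_p^2+r_d^2$, where*
$$
r_p=\min_{X\in X_0+L}\|G^{-1/2}XG^{-1/2}-I\|,\qquad
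r_d=\min_{S\in S_0+L^\perp}\|G^{1/2}SG^{1/2}-I\|.
$$

*(ii) We have $\delta\le e^d-1$. If $\delta<1$, then $d^2\le h\le\delta^2/(1-\delta)$.*

*(iii) If $\delta\le1/4$, then $\delta(G^+)\le\delta^2$.*

*Proof* By a congruence we may assume $G=I$. The solution of (3) is then $(I+\Delta,I-\Delta)$. Writing $P_U$ for the orthogonal projector onto $U$, we get $r_p=\|P_{L^\perp}\Delta\|$ and $r_d=\|P_L\Delta\|$. This gives (i).

Write $\hat X=e^T$ and $m=\|\cosh T-I\|$. The matrices $I+\Delta-e^T\in L$ and $I-\Delta-e^{-T}\in L^\perp$ are orthogonal, which says that
$$
\|\Delta-\sinh T\|=m.
$$
Since $\|T^k\|\le d^k$, it follows that $\delta\le\sinh d+\cosh d-1=e^d-1$. Moreover, $\|\sinh T\|^2=m^2+h$ and $m\le h/2$. Hence $m^2+h\le(\delta+m)^2$, so $h\le\delta^2+\delta h$. Finally, $x^2\le2\cosh x-2$ gives $d^2\le h$.

For (iii), apply (i) at $e^\Delta$ with the pair $(I+\Delta,I-\Delta)$. Since $|(1+x)e^{-x}-1|\le x^2e^{|x|}/2$, we obtain $\delta(G^+)\le e^{1/4}\delta^2/\sqrt2\le\delta^2$. □

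## 3 Lower Bounds for Warmstarting

Fix $\kappa_1,\kappa_2\ge0$ and put $\kappa=\kappa_1+\kappa_2$. In Sections 3.1–3.3 the method makes at most $t$ calls, and we assume

$$
0<\varepsilon\le\kappa\le\frac1{36},\qquad
1\le t\le\frac1{6\sqrt\kappa},\qquad
n\ge\frac{250\,q}{\kappa\varepsilon^2}. \tag{4}
$$

Set $\varepsilon_0=\varepsilon/11$, $Q=q+1$ and $\theta^2=3\sqrt\kappa$, with $\theta>0$. Then

$$
t\theta^2\le\tfrac12,\qquad n\ge Q/(\kappa\varepsilon_0^2). \tag{5}
$$

### 3.1 Hidden Rank-Two Changes

Let $E=e_ne_n^T$, and for $u,v\in\mathbb R^n$ define

$$
\xi(u,v)=uu^T-\kappa_1vv^T-\sqrt\kappa\,E,\qquad
\sigma(u,v)=vv^T-\kappa_2uu^T-\sqrt\kappa\,E.
$$

In the final problems, $u$ and $v$ will be the two moving eigenvectors. The conditions $\xi\in L$ and $\sigma\in L^\perp$ will express feasibility of the new solution. If $u,v,e_n$ are mutually orthogonal and $\|u\|^2=\|v\|^2=s$, then

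$$
\langle\xi,\sigma\rangle=\kappa(1-s^2),\qquad
\|\xi\|^2,\ \|\sigma\|^2\le s^2(1+\kappa^2)+\kappa. \tag{6}
$$

Thus $\xi$ and $\sigma$ are orthogonal when $s=1$. We keep $s\le1/2$ while answering calls, and place the remaining mass after the method has stopped.

Form $\lfloor(n-1)/2\rfloor\ge n/3$ disjoint pairs from the indices $1,\dots,n-1$. After $i$ calls, a *state* consists of subspaces $V,W\subseteq\mathbb S^n$ and vectors $u,v$ such that:

- **(a)** $V\perp W$, $\dim V+\dim W\le iQ$, and every answer given so far lies in $V\times W$.
- **(b)** Exactly $i$ pairs are *used*. In each used pair, one index supports $u$ and the other supports $v$, both with entry $\theta$. All other entries are zero.
- **(c)** $\|P_W\xi(u,v)\|\le i\varepsilon_0/t$ and $\|P_V\sigma(u,v)\|\le i\varepsilon_0/t$.

Initially $V=W=\{0\}$ and $u=v=0$. By (a), every subspace $L$ with $V\subseteq L\subseteq W^\perp$ is consistent with all the answers.

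For an unused pair $\{j,k\}$ and an amplitude $\alpha>0$, consider replacing $(u,v)$ by $(u+\alpha e_j,v+\alpha e_k)$. Put
$$
\Gamma_j(w)=\alpha(we_j^T+e_jw^T)+\alpha^2e_je_j^T.
$$
The resulting changes in $\xi$ and $\sigma$ are
$$
A_{jk}=\Gamma_j(u)-\kappa_1\Gamma_k(v),\qquad
B_{jk}=\Gamma_k(v)-\kappa_2\Gamma_j(u).
$$

For unused indices $j,k$ and $w,w'\in\{u,v\}$, the product $\langle\Gamma_j(w),\Gamma_k(w')\rangle$ is zero if $j\ne k$, and equals $2\alpha^2w^Tw'+\alpha^4$ if $j=k$. So changes belonging to different pairs are orthogonal. Within a pair, with $g=2\alpha^2\|u\|^2+\alpha^4$, we have

$$
\langle A_{jk},B_{jk}\rangle=-\kappa g,\qquad
\langle A_{jk},B_{kj}\rangle\ge\alpha^4,\qquad
\|A_{jk}\|^2,\ \|B_{jk}\|^2\le2g. \tag{7}
$$

If mutually orthogonal matrices have squared norms at most $2g$, Bessel's inequality bounds the sum of their squared projections onto a subspace $U$ by $2g\dim U$. Therefore

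$$
\sum_{\{j,k\}\text{ unused}}\Big(\|P_WA_{jk}\|^2+\|P_WA_{kj}\|^2+\|P_VB_{jk}\|^2+\|P_VB_{kj}\|^2\Big)\le4g\,tQ. \tag{8}
$$

### 3.2 Answering a Call

The first lemma says when a call can be answered without contradicting either of two tentative vectors, even though they are not orthogonal to each other.

**Lemma 2** *Let $V\perp W$, $\bar\xi\perp W$, $\bar\sigma\perp V$ and $c=\langle\bar\xi,\bar\sigma\rangle\ge0$. Let $\mathcal R$ be the span of the right-hand sides of a call with operator $\mathcal D$. Assume that*
$$
Y_0=\mathcal D^{-1/2}(V+\mathcal R)+\mathcal D^{1/2}W
$$
*has codimension at least two, and that*

$$
\operatorname{dist}\big(\rho\mathcal D^{-1/2}\bar\xi+\rho^{-1}\mathcal D^{1/2}\bar\sigma,\ Y_0\big)^2\ge4c\qquad\text{for all }\rho>0. \tag{9}
$$

*Then there are orthogonal subspaces $V^+\supseteq V$ and $W^+\supseteq W$, of total dimension at most $\dim V+\dim W+Q$, such that*
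$$
\mathcal R\subseteq V^++\mathcal DW^+,\qquad \bar\xi\perp W^+,\qquad\bar\sigma\perp V^+.
$$

*Proof* Put $x=\mathcal D^{-1/2}\bar\xi$ and $y=\mathcal D^{1/2}\bar\sigma$, and let $x',y'$ be their components in $Y_0^\perp$. Taking the infimum over $\rho$ in (9) gives
$$
\|x'\|\|y'\|+\langle x',y'\rangle\ge2c.
$$
As $z$ ranges over the unit sphere of $Y_0^\perp$, the product $\langle x',z\rangle\langle y',z\rangle$ takes every value between the two numbers
$$
\tfrac12\big(\langle x',y'\rangle\pm\|x'\|\|y'\|\big).
$$
The preceding inequality and $c\ge0$ show that $\langle x',y'\rangle-c$ is such a value. Choose $z$ attaining it and put $J=Y_0+\mathbb Rz$. Then
$$
\langle P_Jx,P_Jy\rangle=c-\langle x',y'\rangle+\langle x',z\rangle\langle y',z\rangle=0.
$$

Let $J_1=\mathcal D^{-1/2}V+\mathbb RP_Jx$, and let $J_2$ be its orthogonal complement in $J$. Since $W\perp V$ and $W\perp\bar\xi$, we have $\mathcal D^{1/2}W\subseteq J_2$. By construction $x\perp J_2$. Also $y\perp J_1$, because $\bar\sigma\perp V$ and $\langle y,P_Jx\rangle=0$.

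Take $V^+=\mathcal D^{1/2}J_1$ and $W^+=\mathcal D^{-1/2}J_2$. These subspaces are orthogonal, their total dimension is $\dim J$, and $V^++\mathcal DW^+=\mathcal D^{1/2}J\supseteq\mathcal R$. □

The next lemma is the main step. A scaling can defeat one way of using a pair, but it cannot defeat both ways for many pairs at once.

**Lemma 3** *Given a state after $i<t$ calls, any further call has an answer that leads to a state after $i+1$ calls.*

*Proof* Take $\alpha=\theta$, so that $g\le\theta^2\le1/2$ by (5). Call an unused pair *quiet* if its four projections in (8) all have norm at most $\varepsilon_0/t$. The right-hand side of (8) is at most $2Q$. Hence at most
$$
2Qt^2/\varepsilon_0^2\le n/18
$$
unused pairs fail to be quiet. Since $5tQ\le n/100$, the number $N$ of quiet pairs is at least $4tQ$.

Write $\xi=\xi(u,v)$ and $\sigma=\sigma(u,v)$. For each ordering $(j,k)$ of a quiet pair, put
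$$
\bar\xi_{jk}=P_{W^\perp}(\xi+A_{jk}),\qquad
\bar\sigma_{jk}=P_{V^\perp}(\sigma+B_{jk}).
$$
By (c), each of these projections removes a component of norm at most $(i+1)\varepsilon_0/t\le\varepsilon_0$. Apply (6) with $s\le1/2$, and recall that $V\perp W$. It follows that $\langle\bar\xi_{jk},\bar\sigma_{jk}\rangle$ is within $2\varepsilon_0$ of $[3\kappa/4,\kappa]$. In particular, it lies in $[0,2\kappa]$.

We claim that (9) holds for some ordered quiet pair. Suppose not, and let
$$
Y=\mathcal D^{-1/2}(V+W+\mathcal R+\mathbb R\xi)+\mathcal D^{1/2}(V+W+\mathbb R\sigma).
$$
Then $Y\supseteq Y_0$ and $\dim Y\le2iQ+q+2\le2tQ\le N/2$. We have $\bar\xi_{jk}-A_{jk}\in W+\mathbb R\xi$ and $\bar\sigma_{jk}-B_{jk}\in V+\mathbb R\sigma$. So every ordered quiet pair has a number $\rho_{jk}>0$ with

$$
\operatorname{dist}\big(\rho_{jk}\mathcal D^{-1/2}A_{jk}+\rho_{jk}^{-1}\mathcal D^{1/2}B_{jk},\ Y\big)^2<8\kappa. \tag{10}
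$$

For a quiet pair $\ell=\{j,k\}$, add its two orderings:
$$
F_\ell=\rho_{jk}A_{jk}+\rho_{kj}A_{kj},\qquad
G_\ell=\rho_{jk}^{-1}B_{jk}+\rho_{kj}^{-1}B_{kj},\qquad
T_\ell=\mathcal D^{-1/2}F_\ell+\mathcal D^{1/2}G_\ell.
$$
By (10), $\|P_{Y^\perp}T_\ell\|^2<32\kappa$. On the other hand, (7) gives
$$
\langle F_\ell,G_\ell\rangle\ge\Big(\frac{\rho_{jk}}{\rho_{kj}}+\frac{\rho_{kj}}{\rho_{jk}}\Big)\theta^4-2\kappa g\ge18\kappa-\kappa=17\kappa.
$$
Also $\langle F_\ell,G_{\ell'}\rangle=0$ for $\ell\ne\ell'$. Using $\|x+y\|^2\ge4\langle x,y\rangle$, we obtain for every unit vector $z\in\mathbb R^N$

$$
\Big\|\sum_\ell z_\ell T_\ell\Big\|^2\ge4\Big\langle\sum_\ell z_\ell F_\ell,\sum_\ell z_\ell G_\ell\Big\rangle\ge68\kappa. \tag{11}
$$

The vectors $z$ with $\sum_\ell z_\ell T_\ell\perp Y$ form a subspace of dimension at least $N/2$. On this subspace, $\sum_\ell z_\ell T_\ell=\sum_\ell z_\ell P_{Y^\perp}T_\ell$. Summing (11) over an orthonormal basis of it gives
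$$
34\kappa N\le\sum_\ell\|P_{Y^\perp}T_\ell\|^2<32\kappa N.
$$
This contradiction proves the claim.

Apply Lemma 2 to an ordered quiet pair satisfying (9). Its codimension assumption holds because $\dim Y_0\le tQ$. Answer each right-hand side by its decomposition in $V^++\mathcal DW^+$, and replace $(u,v)$ by $(u+\theta e_j,v+\theta e_k)$. Properties (a) and (b) hold. Since $\bar\xi_{jk}\perp W^+$,
$$
\|P_{W^+}(\xi+A_{jk})\|\le\|\xi+A_{jk}-\bar\xi_{jk}\|\le(i+1)\varepsilon_0/t.
$$
The same argument applies to $\sigma$, which proves (c). □

### 3.3 Completing the Problem

**Lemma 4** *Assume (4). For every deterministic method making at most $t$ calls, there are two subspaces $L^1,L^2$ on which it receives identical answers, with the following properties. There are indices $j\ne k$, a number $\alpha\ge1/\sqrt2$, and orthonormal pairs $(u^1,v^1)$, $(u^2,v^2)$ orthogonal to $e_n$, such that for $a=1,2$,*

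$$
\operatorname{dist}\big(\xi(u^a,v^a),L^a\big)\le\varepsilon,\qquad
\operatorname{dist}\big(\sigma(u^a,v^a),(L^a)^\perp\big)\le\varepsilon, \tag{12}
$$

*and*

$$
u^1_j=v^1_k=u^2_k=v^2_j=\alpha,\qquad u^1_k=v^1_j=u^2_j=v^2_k=0. \tag{13}
$$

*Proof* Announce $\dim L=\lfloor n^2/4\rfloor$, and answer all calls by Lemma 3. In the final state take $\alpha^2=1-\|u\|^2\ge1/2$, so that $g\le1$.

To each term of (8), add the squared norms of the projections of $e_je_j^T$ and $e_ke_k^T$ onto $V+W$. The sum is now at most $5tQ$. There are at least $n/4$ unused pairs, and $20tQ/n\le\varepsilon_0^2$. So some pair $\{j,k\}$ has all six projections of norm at most $\varepsilon_0$. Put
$$
(u^1,v^1)=(u+\alpha e_j,v+\alpha e_k),\qquad
(u^2,v^2)=(u+\alpha e_k,v+\alpha e_j).
$$
These satisfy (13). We construct $L^1$; the construction of $L^2$ is symmetric.

Write $\xi=\xi(u^1,v^1)$ and $\sigma=\sigma(u^1,v^1)$. By (6) and (c),
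$$
\langle\xi,\sigma\rangle=0,\qquad \|\xi\|,\|\sigma\|\le1.02,\qquad
\|P_W\xi\|,\|P_V\sigma\|\le2\varepsilon_0.
$$
Let $\xi_0$ be the component of $\xi$ orthogonal to $V+W$. Then
$$
\|\xi_0\|\ge\langle\xi_0,e_je_j^T\rangle\ge\tfrac12-1.02\,\varepsilon_0\ge0.49,
$$
$$
|\langle\xi_0,\sigma\rangle|=|\langle\xi,P_V\sigma\rangle+\langle P_W\xi,\sigma\rangle|\le4.08\,\varepsilon_0.
$$
The subspace $L^1=V+\mathbb R\xi_0$ lies between $V$ and $W^\perp$, so it is consistent with all answers. It satisfies
$$
\operatorname{dist}(\xi,L^1)\le2\varepsilon_0,\qquad
\|P_{L^1}\sigma\|\le2\varepsilon_0+\frac{4.08}{0.49}\varepsilon_0\le\varepsilon.
$$
Finally, enlarge $L^1$ to the announced dimension by adding directions orthogonal to $V$, $W$, $\xi$ and $\sigma$. This affects neither consistency nor (12). □

### 3.4 Summary

We first apply Lemma 4 to recentering. The old problem has $X_0=S_0=I$, and therefore has center $I$ for every $L$. The new problem has the same $L$, and each offset changes in one entry:

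$$
X_0=S_0=I+(H-1)\sqrt{2/H}\,E. \tag{14}
$$

Both problems are strictly feasible.

**Theorem 1** *Let $H\ge121$, $0<\eta\le1/2$ and $n\ge500\,qH^5/\eta^2$. For every deterministic method making at most $\sqrt H/11$ calls, there is a subspace $L$ such that the center $\hat X$ of (1), (14) has the following properties.*

*(i) It is within Riemannian distance $\eta$ of a matrix with eigenvalues $H,1,\dots,1,1/H$. In particular,*
$$
d(I,\hat X)\le\sqrt2\log H+\eta,\qquad h(I,\hat X)\le4H.
$$

*(ii) The output $G\succ0$ of the method satisfies $d(G,\hat X)\ge\frac13\log H$.*

*Proof* Take $\kappa_1=\kappa_2=1/H$, $\varepsilon=\eta/(2H^2)$ and $t=\lfloor\sqrt H/11\rfloor$. Then (4) holds. For either outcome $(L,u,v)$ of Lemma 4, put
$$
X^\flat=I+(H-1)(uu^T-H^{-1}vv^T),\qquad
S^\flat=I+(H-1)(vv^T-H^{-1}uu^T).
$$
The matrix $X^\flat$ has the stated eigenvalues, and $S^\flat$ is its inverse. Moreover,
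$$
X^\flat-X_0=(H-1)\xi(u,v),\qquad S^\flat-S_0=(H-1)\sigma(u,v).
$$
By (12), each of $X^\flat,S^\flat$ is within $H\varepsilon$ of its affine constraint space. The scalings in Lemma 1(i) increase norms by at most $H$. Thus $\delta(X^\flat)\le\sqrt2H^2\varepsilon=\eta/\sqrt2$, and Lemma 1(ii) gives $d(X^\flat,\hat X)\le\eta$.

The bound on $d(I,\hat X)$ follows from the triangle inequality. For $h$, use $\|\log G-\log G'\|\le d(G,G')$ for positive definite $G,G'$ [2, Ch. 6], together with the Hoffman–Wielandt inequality. They show that the ordered log-eigenvalues of $\hat X$ are within Euclidean distance $\eta$ of $(\log H,0,\dots,0,-\log H)$. Hence
$$
h(I,\hat X)\le2He^\eta+2\cosh\eta-2\le4H.
$$

Let $X^1,X^2$ be the matrices $X^\flat$ for the two outcomes. By (13),
$$
X^1_{jj},\ X^2_{kk}\ge H/2,\qquad X^2_{jj},\ X^1_{kk}\le1.
$$
So $(X^2)^{-1}X^1$ has one eigenvalue at least $H/2$ and another at most $2/H$. This gives $d(X^1,X^2)\ge\sqrt2\log(H/2)$. The method returns the same $G$ in both cases, so in one of them
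$$
d(G,\hat X)\ge\frac{\log(H/2)}{\sqrt2}-\eta\ge\frac13\log H.\qquad\square
$$

Take $\eta=1/2$, any $q\le H$, and the smallest permitted $n$. Then both $d(I,\hat X)$ and $\log n$ are $O(\log H)$. Thus no deterministic method can recenter in a number of calls polynomial in the Riemannian distance and $\log n$.

A warmstarted method need not pass through the new center, so we next consider optimal solutions directly. For a cost matrix $C$ and an offset $X_0$, let

$$
\min_{X\succeq0}\ f(X),\qquad
f(X)=\langle C,X\rangle+\frac1{2H}\|X\|^2+\frac H2\|P_{L^\perp}(X-X_0)\|^2. \tag{15}
$$

Equivalently, we minimize $\langle C,X\rangle+\zeta$ subject to
$$
X-Z\in X_0+L,\qquad X\succeq0,\qquad 2\zeta\ge H^{-1}\|X\|^2+H\|Z\|^2.
$$
This is a conic problem with one semidefinite and one quadratic cone. By the remark on auxiliary variables in Section 2, its Newton systems are calls.

The solution of (15) is unique, and its dual slack is the gradient of $f$ there. The old problem has $C=I$ and $X_0=0$. For every $L$, its solution is the strictly complementary pair $X^*=0$, $S^*=I$.

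**Theorem 2** *Let $H\ge121$, $0<\eta\le1/2$ and $n\ge2000\,qH^7/\eta^2$. There are new data $C,X_0$, each differing from the old data in one entry, with the following property. For every deterministic method making at most $\sqrt H/11$ calls, there is a subspace $L$ such that:*

*(i) The new solution $(\hat X,\hat S)$ is strictly complementary, $\hat X-X^*$ has rank one, and for some orthonormal $u,v$,*
$$
\|\hat X-Huu^T\|\le\eta,\qquad
\|\hat S-S^*-(Hvv^T-uu^T)\|\le\eta.
$$

*(ii) The output $X$ of the method satisfies $\|X-\hat X\|\ge H/3$. If $X\succeq0$, then $f(X)-f(\hat X)\ge H/18$.*

*Proof* Put $\gamma=H+2/H$, $\kappa_1=1/\gamma$, $\kappa_2=2/H$, $\varepsilon=\eta/(4H^3)$ and $t=\lfloor\sqrt H/11\rfloor$. Since $2/H\le\kappa\le3/H$, condition (4) holds. The new data are
$$
C=I+H\sqrt\kappa\,E,\qquad X_0=(\gamma+1)\sqrt\kappa\,E.
$$
For either outcome $(L,u,v)$ of Lemma 4, put
$$
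X^\flat=Huu^T,\qquad S^\flat=I-uu^T+Hvv^T.
$$
These matrices are positive semidefinite and orthogonal. With $\xi=\xi(u,v)$ and $\sigma=\sigma(u,v)$, substitution gives
$$
S^\flat-C-H^{-1}X^\flat=H\sigma,\qquad X^\flat-X_0=\gamma\xi+\sigma.
$$
Therefore
$$
R:=\nabla f(X^\flat)-S^\flat=H\gamma P_{L^\perp}\xi-HP_L\sigma,\qquad \|R\|\le2H^2\varepsilon.
$$

Let $\mathcal H$ be the Hessian of $f$, whose spectrum lies in $[1/H,H+1/H]$. Put $D=\hat X-X^\flat$, so that $\hat S-S^\flat=\mathcal HD+R$. Complementarity of both pairs gives $\langle D,\hat S-S^\flat\rangle\le0$. Hence $\langle D,\mathcal HD\rangle\le\|R\|\|D\|$, and
$$
\|D\|\le H\|R\|,\qquad
\|\mathcal HD\|^2\le(H+1/H)\langle D,\mathcal HD\rangle\le(H^2+1)\|R\|^2.
$$
Both $\|D\|$ and $\|\hat S-S^\flat\|$ are thus at most $2H\|R\|\le\eta$.

It follows that $\hat S$ has at least $n-1$ positive eigenvalues and that $\hat X\ne0$. Since $\hat X\hat S=0$, their ranks are $n-1$ and one. This proves (i).

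By (13), the two matrices $X^\flat$ differ by at least $H/2$ in each of two diagonal entries. Their distance is therefore at least $H/\sqrt2$. The common output is at distance at least $H/(2\sqrt2)-\eta\ge H/3$ from one of the two solutions. Strong convexity with modulus $1/H$ gives the bound on the objective. □

## 4 A Matching Primal-Dual Interior Point Algorithm

We now show that Theorem 1 is tight up to a constant. Let $G_0\succ0$ be the old center, and assume that the new problem (1) has center $\hat X$. For $\tau\in[0,1]$, consider (1) with the new subspace $L$ and the offsets

$$
(1-\tau)G_0+\tau X_0,\qquad (1-\tau)G_0^{-1}+\tau S_0. \tag{16}
$$

The corresponding convex combination of $(G_0,G_0^{-1})$ and $(\hat X,\hat X^{-1})$ is strictly feasible. So (16) has a center $X(\tau)$, which is smooth in $\tau$ by the implicit function theorem. It runs from $G_0$ to $\hat X$.

Absorbing a perturbation gradually is a familiar idea [5], as is bounding the length of a path by the Cauchy–Schwarz inequality [11]. For this path the energy can be computed exactly.

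**Lemma 5** *The path $X(\tau)$ has Riemannian length at most $\sqrt{h(G_0,\hat X)}$.*

*Proof* Put $S(\tau)=X(\tau)^{-1}$, $A=\hat X-G_0$ and $B=\hat X^{-1}-G_0^{-1}$. Differentiating the constraints gives $\dot X-A\in L$ and $\dot S-B\in L^\perp$. Hence
$$
\langle\dot X,\dot S\rangle=\langle\dot X,B\rangle+\langle A,\dot S\rangle-\langle A,B\rangle.
$$
The left-hand side equals $-\|X^{-1/2}\dot XX^{-1/2}\|^2$. Integration gives
$$
\int_0^1\|X^{-1/2}\dot XX^{-1/2}\|^2\,d\tau=-\langle A,B\rangle=h(G_0,\hat X).
$$
The Cauchy–Schwarz inequality finishes the proof. □

Write $\delta_\tau$ for the proximity measure of problem (16). The algorithm starts with $G=G_0$ and $\tau=0$, and repeats the following steps until $\tau=1$.

1. Solve (3) for all values of the parameter. The solution is affine in the parameter, so this takes one call with two right-hand sides.
2. Choose the largest $\tau'\in[\tau,1]$ with $\delta_{\tau'}(G)\le1/4$.
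3. Replace $G$ by $G^+$, computed for $\tau'$, and set $\tau=\tau'$.

**Theorem 3** *If the new problem is strictly primal and dual feasible, the algorithm stops after at most $1+7\sqrt{h(G_0,\hat X)}$ calls. Its output satisfies $d(G,\hat X)<1/10$.*

*Proof* Initially $\delta_0(G_0)=0$. By Lemma 1(iii), the inequality $\delta_\tau(G)\le1/16$ is preserved. Lemma 1(ii) then gives $d(G,X(\tau))\le1/\sqrt{240}<1/10$.

If step 2 chooses $\tau'<1$, then $\delta_{\tau'}(G)=1/4$. Lemma 1(ii) gives $d(G,X(\tau'))\ge\log(5/4)$, so
$$
d(X(\tau),X(\tau'))\ge\log(5/4)-1/\sqrt{240}>1/7.
$$
By Lemma 5, this happens at most $7\sqrt{h(G_0,\hat X)}$ times. □

Fix $q\ge2$ and leave the dimension unrestricted. By Theorems 1 and 3, recentering to distance $1/10$ takes $\Theta(\sqrt h)$ calls in the worst case over problems with divergence at most $h$, for $h\ge1$. Since the divergence at distance $d$ is at most $e^d$, the worst case over problems with distance at most $d$ is $e^{\Theta(d)}$ as $d\to\infty$.

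## 5 Conclusion and Future Work

We have determined, up to a constant factor, how many Newton solves a deterministic method needs to recenter a high-dimensional semidefinite problem. The cost is the square root of the divergence between the centers, and this remains true when only two eigenvalues move appreciably. No choice of warm point, symmetric scaling or step rule gives a bound polynomial in the Riemannian distance. The same lower bound holds for passing between exact optimal solutions of a mixed semidefinite and quadratic problem.

These are worst-case statements, and they are compatible with the savings observed in [3,15]. They do not cover methods that inspect the individual constraint matrices or keep earlier iterates of the old solve. They also require $n$ to be a large power of $H$, so the lower bounds are smaller powers of $n$ than the coldstart factor $\sqrt n$. Finding the best exponent for rank-two changes remains open, as does extending the bounds to randomized methods.
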